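\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MoV}{\Delta\mathit{MoV}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Election Manipulation with Single-Peaked Agents:\\
A Counterexample and a Short Proof of a Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A message spread over a social network can move voters along the political
spectrum towards a target candidate. For plurality elections in which voters
see the true positions of the candidates, Auletta, Carbone and Ferraioli state
that greedy seeding achieves a fraction $\frac13(1-\frac1e)$ of the optimal
expected increase in the margin of victory, up to an additive term $X$ that
measures the votes gained by a rival.

That statement is false, so it has no proof at full strength: we give a
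counterexample with three candidates and twelve voters. We then prove a
corrected version in a few lines, by a single count of votes. It has the better
constant $\frac12(1-\frac1e)$, but it subtracts from the optimum a term for the
votes that pass from one rival to another. This term vanishes, for instance,
when a strongest rival is adjacent to the target on the spectrum.

The same count shows that a different greedy objective restores the original
inequality for three candidates, and for $m$ candidates if $X$ is multiplied by
$m/2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm guarantees
a constant fraction of the optimum with the multiplier $m^{1-\varepsilon}$, for
any fixed $\varepsilon>0$.
\end{abstract}

\section{Introduction}
Social networks allow a few well-chosen users to carry a political message to
a large part of the electorate. Wilder and Vorobeychik \cite{WV} turned this
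observation into an optimization problem: a manipulator picks at most $B$
seeds, a message in favour of a target candidate $c^*$ spreads from them, and
the aim is to maximize the expected increase $\E[\MoV]$ in the margin of victory
of $c^*$. They showed that greedily maximizing the number of voters won by $c^*$
is a $\frac13(1-\frac1e)$-approximation.

Auletta, Carbone and Ferraioli \cite{ACF} studied the problem for single-peaked
agents. In their model voters and candidates are points on a line, and the
message pulls voters towards $c^*$. A voter may now leave one rival of $c^*$ for
another. Let $X(S)$ be the expected value of the largest number of new voters
that a rival receives when the seed set is $S$, and let $\OPT$ be the optimal
value of $\E[\MoV]$. The main theorem of \cite{ACF} (Theorem~1 there; we refer
throughout to the arXiv version) asserts that, if voters see the true positions
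of the candidates, then the greedy seed set $\hat S$ satisfies
\begin{equation}\label{eq:claim}
 \E[\MoV(\hat S)]+X(\hat S)\;\ge\;\frac13\Bigl(1-\frac1e\Bigr)\OPT,
\end{equation}
and hence is a constant approximation whenever
$X(\hat S)=O(\E[\MoV(\hat S)])$.

\paragraph{Our contribution.}
We cannot give a simpler proof of this theorem as it stands, because both of its
assertions are false (Proposition~\ref{prop:counter}). An optimal campaign may
gain by moving voters from the strongest rival to a weaker one. We call this
\emph{erosion}. The greedy algorithm ignores it, and $X(\hat S)$ does not
measure it.

What is true has a very short proof. We work in the same noise-free model, and
quote constants for exactly evaluated expectations; sampling replaces
$1-\frac1e$ by $1-\frac1e-\varepsilon$. One count of votes
(Lemma~\ref{lem:count}) yields the following.
\begin{itemize}
\item The algorithm of \cite{ACF} satisfies \eqref{eq:claim} with $\frac12$ in
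place of $\frac13$, once the erosion caused by an optimal campaign is subtracted
from $\OPT$ (Theorem~\ref{thm:main}). It satisfies \eqref{eq:claim} as written
whenever this erosion is at most the number of voters that the same campaign
wins for $c^*$, both taken in expectation (Corollary~\ref{cor:main}).
\item With different weights, the greedy algorithm satisfies \eqref{eq:claim}
on every instance with $m$ candidates, with $\frac12$ in place of $\frac13$ and
$\frac m2X$ in place of $X$ (Theorem~\ref{thm:weights}). For $m=3$, another
objective removes the factor $\frac m2$ (Theorem~\ref{thm:three}).
\end{itemize}
Finally, when the number of candidates is unbounded, no polynomial-time
algorithm satisfies \eqref{eq:claim} on all instances, unless
$\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

\paragraph{Other Related Works.}
The argument in \cite{ACF} follows that of \cite[Theorem~5]{WV}, which is also
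the pattern for \cite[Theorem~4]{CCDP} and for the more compact
\cite[Theorem~3]{ACCD}. These proofs identify the best opponent after the greedy
campaign and the best opponent after an optimal one, and compare the two, at the
cost of a factor $3$. Ours makes no such comparison. It bounds the change of
margin from both sides, for one set of voters at a time.

We claim no novelty for the observation that a converted voter is worth between
one and two units of margin. The factor $\frac12$ already appears in
\cite[Theorem~6]{WV} for destructive control, and in \cite[Theorem~2]{CFLG} for
campaigns that can convert every voter they reach. In a model with messages on
several candidates, \cite{CFLG,CFGL} show that transfers between rivals defeat
greedy algorithms, and they derive inapproximability from Set Cover. Our negative
results bring this phenomenon to the single-peaked model. Our reduction also
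borrows from \cite[Theorem~4]{WV} the use of many tied rivals.

\section{The Model}
We recall the model of \cite{ACF} in the noise-free case. There is a set $V$ of
voters and a set of $m\ge2$ candidates. One candidate, $c^*$, is the
\emph{target}, and the others are \emph{rivals}. Each voter $v$ has a position
$x_v\in[-1,1]$, and the candidates have distinct positions $x_c\in[-1,1]$. Every
voter votes for the nearest candidate, with ties broken by a fixed order. Let
$V_c$ be the set of initial voters of $c$. Maxima over $c$ always range over
rivals. We put $\lambda=\max_c|V_c|$, and call a rival with $\lambda$ initial
votes a \emph{leader}.

The voters are the nodes of a network $G=(V,E,p)$. A seed set $S\subseteq V$ is
\emph{feasible} if $|S|\le B$, where $B\ge1$ is the budget. The message follows
the Independent Cascade model \cite{KKT}: each edge $e$ is kept independently
with probability $p(e)$, and the set $A(S)$ of \emph{reached} voters consists of
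those reachable from $S$ along kept edges. A reached voter $v$ moves towards
$x_{c^*}$ by $\min(\delta,|x_v-x_{c^*}|)$, where $\delta>0$ is given.

The points that vote for a candidate form an interval, and these intervals are
ordered like the candidates. Therefore a reached voter of $c$ votes for $c$, for
$c^*$, or for a candidate between them. In particular, $c^*$ never loses a
voter.

If the reached set is $A$, and $V_c^*$ denotes the voters of $c$ after the
campaign, then the margin of victory changes by
\[
 \Delta(A)=\Bigl(|V^*_{c^*}|-\max_c|V_c^*|\Bigr)-\Bigl(|V_{c^*}|-\lambda\Bigr).
\]
We write $\MoV(S)=\Delta(A(S))$. We let $S^*$ be a feasible set maximizing
$\E[\MoV(S)]$, and $\OPT=\E[\MoV(S^*)]$.

Three kinds of voters matter. For each rival $c$, let
\begin{itemize}
\item $M$ be the set of voters outside $V_{c^*}$ who vote for $c^*$ if reached;
\item $\overline M_c$ be the set of voters outside $V_c$ who vote for $c$ if
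reached;
\item $L_c$ be the set of voters in $V_c$ who vote for another rival if reached.
\end{itemize}
For $A\subseteq V$, define
\[
 t(A)=|A\cap M|,\qquad
 g(A)=\max_c|A\cap\overline M_c|,\qquad
 h(A)=\lambda-\max_c\bigl(|V_c|-|A\cap L_c|\bigr).
\]
These are the gain of the target, the largest gain of a rival, and the
\emph{erosion}. Let $T(S)$, $X(S)$ and $H(S)$ be their respective expectations
for $A=A(S)$. This $X(S)$ is exactly the quantity of \cite{ACF}. Directly from
the definition,
\begin{equation}\label{eq:h}
 0\le h(A)\le|A\cap L_\ell|\qquad\text{for every leader }\ell .
\end{equation}

Our positive results use one standard tool, the \emph{greedy guarantee}. Let
$\varphi\colon2^V\to\mathbb{R}$ be monotone and submodular with
$\varphi(\emptyset)=0$; a sum of non-negative voter weights is an example. Once
the kept edges are fixed we have $A(S)=\bigcup_{s\in S}A(\{s\})$, so
$S\mapsto\E[\varphi(A(S))]$ has the same three properties \cite{KKT}. Hence, by
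\cite{NWF}, the algorithm that $B$ times adds a seed of largest marginal value
returns a feasible set $S_\varphi$ with
\begin{equation}\label{eq:greedy}
 \E[\varphi(A(S_\varphi))]\ge\rho\,\E[\varphi(A(S))]
 \qquad\text{for every feasible }S,
\end{equation}
where $\rho=1-\frac1e$. All our functions $\varphi$ take integer values in
$[0,2|V|]$. Polynomially many samples of the cascade therefore give
\eqref{eq:greedy} with $\rho=1-\frac1e-\varepsilon$, with high probability
(cf.\ \cite{KKT}). The results below hold for either value of $\rho$.

\section{Approximation Algorithm}
The algorithm of \cite{ACF} gives weight $1$ to the voters in $M$ and weight $0$
to the others. In our notation it returns $\hat S=S_t$, a greedy maximizer of
$T$. We first show that it does not satisfy \eqref{eq:claim}.

\begin{proposition}\label{prop:counter}
For every $n\ge1$ there is an instance with three candidates and $2n+2$ voters
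in which
\[
 \E[\MoV(\hat S)]=1,\qquad X(\hat S)=0,\qquad \OPT=n .
\]
Moreover, $X(S)\le\E[\MoV(S)]$ for every feasible $S$.
\end{proposition}
\begin{proof}
Place $c^*,c_1,c_2$ at $-1,0,1$, and let $\delta=\frac12$ and $B=1$. One voter
$u$ is at $-\frac14$. She votes for $c_1$, and if reached she moves to
$-\frac34$ and votes for $c^*$. The other $2n+1$ voters are at $\frac34$. They
vote for $c_2$, and if reached they move to $\frac14$ and vote for $c_1$. Of
these, $n$ form a clique $K$ whose edges have probability $1$. There are no other
edges. The cascade is deterministic, and these are all the feasible choices:
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
Seed & Final votes of $(c^*,c_1,c_2)$ & $T$ & $X$ & $\MoV$\\
\midrule
none & $(0,\;1,\;2n+1)$ & $0$ & $0$ & $0$\\
$u$ & $(1,\;0,\;2n+1)$ & $1$ & $0$ & $1$\\
a voter in $K$ & $(0,\;n+1,\;n+1)$ & $0$ & $n$ & $n$\\
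any other voter & $(0,\;2,\;2n)$ & $0$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Only $\{u\}$ has $T>0$, so $\hat S=\{u\}$. All the claims can be read from the
table.\qed
\end{proof}

For $n=5$, inequality \eqref{eq:claim} would read $1\ge\frac53(1-\frac1e)>1.05$.
As $n$ grows, the approximation ratio $1/n$ tends to zero although
$X(\hat S)=0$, so the second assertion of the theorem fails as well.

The error in \cite{ACF} is the upper bound in its display~(2). That bound lets a
rival lose voters only to $c^*$, and it implies $\Delta(A)\le2t(A)$. In the
instance above, $\Delta(K)=n$ and $t(K)=0$. The correct bounds are the
following.

\begin{lemma}\label{lem:count}
For every $A\subseteq V$,
\[
 t(A)+h(A)-g(A)\;\le\;\Delta(A)\;\le\;2t(A)+h(A).
\]
\end{lemma}
\begin{proof}
The target gains exactly $t(A)$ votes, so
$\Delta(A)=t(A)+\lambda-\max_c|V_c^*|$. A rival $c$ ends with
\[
 |V_c^*|=\bigl(|V_c|-|A\cap L_c|\bigr)
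 -\underbrace{|A\cap M\cap V_c|}_{\in[0,\,t(A)]}
 +\underbrace{|A\cap\overline M_c|}_{\in[0,\,g(A)]}
\]
votes. The maximum over $c$ of the term in parentheses is $\lambda-h(A)$. Hence
$\max_c|V_c^*|$ lies between $\lambda-h(A)-t(A)$ and $\lambda-h(A)+g(A)$.\qed
\end{proof}

The corrected theorem follows at once.

\begin{theorem}\label{thm:main}
In the noise-free model, with any number of candidates, every feasible set $S$
satisfies
\[
 \E[\MoV(\hat S)]+X(\hat S)\;\ge\;\frac\rho2\,\bigl(\E[\MoV(S)]-H(S)\bigr).
\]
\end{theorem}
\begin{proof}
Apply in turn the lower bound of Lemma~\ref{lem:count} together with $h\ge0$,
the greedy guarantee, and the upper bound of Lemma~\ref{lem:count}:
\begin{equation}\label{eq:chain}
 \E[\MoV(\hat S)]+X(\hat S)\;\ge\;T(\hat S)\;\ge\;\rho\,T(S)\;\ge\;
 \frac\rho2\,\bigl(\E[\MoV(S)]-H(S)\bigr).
\end{equation}
\qed
\end{proof}

\begin{corollary}\label{cor:main}
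In the noise-free model, $\E[\MoV(\hat S)]+X(\hat S)$ is at least
\begin{enumerate}
\item[(i)] $\frac\rho2\OPT$, if $L_\ell=\emptyset$ for some leader $\ell$; this
is the case if no candidate lies strictly between $\ell$ and $c^*$;
\item[(ii)] $\frac\rho3\OPT$, if $H(S^*)\le T(S^*)$.
\end{enumerate}
If in addition $X(\hat S)\le\kappa\,\E[\MoV(\hat S)]$ with $\kappa\ge0$, then
$\hat S$ has approximation ratio at least $\frac{\rho}{2(1+\kappa)}$ in case (i),
and at least $\frac{\rho}{3(1+\kappa)}$ in case (ii).
\end{corollary}
\begin{proof}
In case (i), $H(S^*)=0$ by \eqref{eq:h}, and Theorem~\ref{thm:main} applies. In
case (ii), Lemma~\ref{lem:count} gives $\OPT\le2T(S^*)+H(S^*)\le3T(S^*)$, and we
use the first two inequalities of \eqref{eq:chain} with $S=S^*$. For the last
claim, note that $\E[\MoV(\hat S)]+X(\hat S)\le(1+\kappa)\E[\MoV(\hat S)]$.\qed
\end{proof}

This argument covers every instance on which the proof in \cite{ACF} is sound.
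Whenever the upper bound in its display~(2) is valid for $S^*$, we have
$\OPT\le2T(S^*)$, and the first two inequalities of \eqref{eq:chain} give
\eqref{eq:claim} with $\frac12$ in place of $\frac13$. Note also that
Lemma~\ref{lem:count} uses the line only through the fact that $c^*$ keeps her
voters. It thus applies to the constructive model of \cite{WV}, where $g=h=0$,
and there \eqref{eq:chain} proves \cite[Theorem~5]{WV} with the constant
$\frac12(1-\frac1e)$.

\section{The Modified Algorithms}
To compete with the whole of $\OPT$, the algorithm must give some value to
erosion. Fix a leader $\ell$, and let $d\le m-2$ be the number of candidates
strictly between $\ell$ and $c^*$. Give weight $2$ to the voters in $M$, weight
$1$ to those in $L_\ell$, and weight $0$ to the rest.

\begin{theorem}\label{thm:weights}
In the noise-free model, the greedy set $\tilde S$ for these weights satisfies
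\[
 \E[\MoV(\tilde S)]+\Bigl(1+\frac d2\Bigr)X(\tilde S)\;\ge\;\frac\rho2\,\OPT .
\]
In particular, if $X(\tilde S)\le\kappa\,\E[\MoV(\tilde S)]$ with $\kappa\ge0$,
then $\tilde S$ has approximation ratio at least $\rho/(2+m\kappa)$.
\end{theorem}
\begin{proof}
The objective is $\varphi(A)=2t(A)+|A\cap L_\ell|$. Every reached voter of
$L_\ell$ passes to one of the $d$ candidates between $\ell$ and $c^*$, so
$|A\cap L_\ell|\le d\,g(A)$. With Lemma~\ref{lem:count} and \eqref{eq:h}, this
gives
\[
 \Delta(A)\;\le\;\varphi(A)\;\le\;2\Delta(A)+(2+d)\,g(A).
\]
Taking expectations and using \eqref{eq:greedy},
\[
 2\,\E[\MoV(\tilde S)]+(2+d)X(\tilde S)\;\ge\;\E[\varphi(A(\tilde S))]
 \;\ge\;\rho\,\E[\varphi(A(S^*))]\;\ge\;\rho\,\OPT .
\]
The last claim follows because $2+d\le m$ and $X\ge0$.\qed
\end{proof}

So, for a bounded number of candidates, a change of weights restores the second
assertion of the theorem of \cite{ACF}. For three candidates, the setting of
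Proposition~\ref{prop:counter}, the inequality itself can be restored with no
further hypothesis.

\begin{theorem}\label{thm:three}
In the noise-free model with $m=3$, the greedy set $S_\varphi$ for
$\varphi=2t+h$ satisfies
\[
 \E[\MoV(S_\varphi)]+X(S_\varphi)\;\ge\;\frac\rho2\,\OPT .
\]
\end{theorem}
\begin{proof}
Name the rivals $c_1,c_2$ so that $c_1$ is adjacent to $c^*$. Then
$L_{c_1}=\emptyset$, and
\[
 h(A)=\min\bigl\{\lambda-|V_{c_1}|,\ \lambda-|V_{c_2}|+|A\cap L_{c_2}|\bigr\}.
\]
This is a non-decreasing concave function of $|A\cap L_{c_2}|$ that vanishes at
$A=\emptyset$. Hence $\varphi$ is monotone and submodular, and \eqref{eq:greedy}
applies. By Lemma~\ref{lem:count} and $h\ge0$, we have
$\Delta\le\varphi\le2(\Delta+g)$. Therefore
\[
 2\bigl(\E[\MoV(S_\varphi)]+X(S_\varphi)\bigr)\ge\E[\varphi(A(S_\varphi))]
 \ge\rho\,\E[\varphi(A(S^*))]\ge\rho\,\OPT .
\]
\qed
\end{proof}

The multiplier of $X$ in Theorem~\ref{thm:weights} is at most $m/2$. We next
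show that this cannot be lowered to a smaller power of $m$. In particular, no
efficient algorithm satisfies \eqref{eq:claim} in general, unless
$\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix $\alpha,\varepsilon\in(0,1]$, and let the number $m$ of candidates be part
of the input. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm
returns, on every noise-free instance, a feasible set $S$ with
\[
 \E[\MoV(S)]+m^{1-\varepsilon}X(S)\;\ge\;\alpha\,\OPT .
\]
\end{theorem}
\begin{proof}
We reduce from Set Cover, which is NP-complete \cite{Karp}: given sets
$F_1,\dots,F_r$ with union $\{1,\dots,q\}$, decide whether at most $B$ of them
have the same union. Choose an integer $N\ge(6q/\alpha)^{1/\varepsilon}$ that is
polynomial in $q$. We use integer positions and $\delta=2N$; dividing all of them
and $\delta$ by $(4q+3)N$ brings the instance into $[-1,1]$.

Place $c^*$ and voters $s_1,\dots,s_r$ at $0$. For $1\le i\le q$ and
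$1\le j\le N$, place
\[
 \text{a rival }c_{ij}\text{ at }4iN+j,\qquad
 \text{a voter }u_{ij}\text{ at }(4i+2)N+j,\qquad
 \text{a rival }\ell_i\text{ at }(4i+3)N .
\]
Add an edge of probability $1$ from $s_k$ to $u_{ij}$ whenever $i\in F_k$, and
let the budget be $B$. The cascade is deterministic.

The voter $u_{ij}$ is at distance less than $N$ from $\ell_i$, and more than $N$
from every other candidate. So she votes for $\ell_i$, and if reached she lands
exactly on $c_{ij}$. Thus each $\ell_i$ starts with $N$ votes, each $c_{ij}$
starts with none, $c^*$ cannot gain votes, and $X(S)\le1$ for every $S$. Since
$m=q(N+1)+1\le3qN$ and $N\ge6$, we also have
\[
 m^{1-\varepsilon}\le3qN^{1-\varepsilon}\le\alpha N/2<\alpha(N-1).
\]

Suppose that a cover of size at most $B$ exists. Seeding the corresponding
voters $s_k$ leaves every rival with at most one vote, so $\OPT\ge N-1$. The set
$S$ returned by the algorithm then has
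$\MoV(S)\ge\alpha(N-1)-m^{1-\varepsilon}>0$.

Conversely, suppose that a feasible $S$ has $\MoV(S)>0$. Then every $\ell_i$
loses a vote, so for each $i$ the set $S$ contains some $u_{ij}$, or some $s_k$
with $i\in F_k$. Take $F_k$ for each seed $s_k$, and any set containing $i$ for
each seed $u_{ij}$. This is a cover of size at most $B$.

Testing whether the output has $\MoV(S)>0$ therefore decides Set Cover in
polynomial time.\qed
\end{proof}

The final test has no false positives. Hence a randomized polynomial-time
algorithm meeting the same bound with probability at least $\frac23$ would imply
$\mathrm{NP}=\mathrm{RP}$.

\section{Conclusion}
The approximation theorem of \cite{ACF} is false as stated, because it omits the
erosion caused by the optimal campaign. With that term included, it follows from
one count of votes and the greedy guarantee, with $\frac12$ in place of
$\frac13$. Our counterexample concerns this worst-case bound, and not the
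measurements reported for the heuristics of \cite{ACF}.

With a modified objective, the original inequality holds for three candidates.
For unboundedly many candidates it is out of reach of polynomial-time algorithms,
unless $\mathrm{P}=\mathrm{NP}$. We leave open whether some efficient algorithm
achieves it for each fixed $m\ge4$.

\end{document}
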